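# Nearly Identical Queries Multiply the Preservation Ceiling of a Ridge-Logistic Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

When the labels that certify advice also train a fallback learner, the advice may be worthless by the time it is certified. For a planar ridge-logistic fallback with one target query and one semantic query, the best high-confidence success probability in the erosive phase is known to be $\rho^d$. This is the probability of a random-walk excursion of depth $d$. We determine how far this ceiling rises when the semantic query is replaced by $k$ well-placed near-copies. As in the known result, the policy knows both candidate worlds and the horizon is unrestricted.

In the limit of vanishing distance between the copies, the optimum is $\min\{1,ke^{-I}\}$ within a factor of 16, where $I$ is explicit and $\rho^d\le e^{-I}<\rho^{d-1}$. The factor tends to one as $ke^{-I}$ tends to zero or infinity. Any interval of queries around the semantic query gives optimum one at every confidence level. In fixed dimension $D$, as the ridge strength grows, the limiting optimum is $\Theta(k^{D-1}d^{(D-2)/2}\rho^d)$ for $2(D-1)\le k\le\rho^{-\gamma d/(D-1)}$ and any fixed $\gamma\in(0,1)$.

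## 1 Introduction

Advice is *actionable* while it improves on a fallback learner. Anonymous (2027), the source paper for this work, asks how often advice is still actionable once it has been certified. Its exact result concerns a ridge-logistic learner with a target query $E$ and a semantic query $S$. In the *erosive* phase, repeating $S$ teaches the fallback to agree with the advice. The best high-confidence success probability is then $\rho^d$, the chance that the $E$ labels first mislead the learner to depth $d$.

The source shows that this value is stable when $S$ is moved slightly, away from the points where $d$ jumps. It notes that extra actions can change the optimum, but does not quantify the change. A near-copy of $S$ seems a harmless addition. It is erosive, it is almost exactly as informative, and it typically has the same ceiling. This leads to our question:

*How much can a policy gain from choosing among queries that are almost the same?*

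In the plane, $k$ suitable near-copies multiply the ceiling by order $k$, until it reaches one. The gain persists however close the copies are. In dimension $D$, and well below saturation, the multiplier has order $k^{D-1}d^{(D-2)/2}$.

The reason is that repeating a query fixes one logit and leaves a line of parameters undetermined. Each copy has its own line, with its own score that decides whether the learner ends on the actionable side. Each score is close to a log-likelihood ratio and must reach a level $I$, which has probability at most about $e^{-I}$. The $k$ scores share the same labels, so they are not independent trials. However, a feedback search can keep the sum of the likelihood ratios under control while concentrating it on one score.

**Paper organization.** Section 3 defines the problem. Section 4 gives the planar law and its consequences for barriers and information ordering. Section 5 treats higher dimensions, and Section 6 discusses the scope of the results. Appendices A and B prove the lower and upper bounds.

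## 2 Closest Related Work

**Certification and preservation.** Anonymous (2027) introduces the objective, a general barrier bound, and the two-query value $\rho^d$. We keep its learner, certificate, and policy class, and enlarge its query set. To our knowledge, matching bounds were not known for more than one semantic query.

**Regression under adaptive design.** Lai & Wei (1982) prove that least squares is consistent when the smallest design eigenvalue dominates the logarithm of the largest. They also give a feedback design under which the fitted slope converges to a wrong value. That example is the qualitative precursor of our Corollary 1. Chen et al. (1999) extend the consistency theorem to generalized linear models.

Log-determinant confidence bounds (Abbasi-Yadkori et al., 2011) are complemented by lower bounds on the price of adaptivity (Khamaru et al., 2021; Lattimore, 2023; Chen et al., 2026). Those results measure error in terms of dimension, sample size, or design spectrum. We fix the number of available covariates, allow any horizon, and determine a wrong-sign probability together with its prefactor.

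**Search with feedback.** Querying near the center of a posterior is a classical idea in feedback coding (Horstein, 1963; Schalkwijk & Kailath, 1966). Burnashev & Zigangirov (1974) randomize between adjacent grid points. We apply this idea to a family of false hypotheses.

**Geometry of least squares.** A weighted least-squares solution is a convex combination of solutions of square subsystems (Ben-Tal & Teboulle, 1990). Volume sampling turns this into an unbiased rounding with a bounded loss ratio (Dereziński & Warmuth, 2017). Our converse needs a ratio near one with few possible outputs. It obtains this from a standard triangulation of a hyperplane arrangement (Matoušek, 2002).

## 3 Certified-and-actionable deployment with a query menu

Work in $\mathbb R^D$, with $\nu=D-1\ge1$ nuisance coordinates. Let $\sigma$ be the sigmoid. Fix $0<c<1$ and $b,\lambda,\delta_E,\delta_S>0$, and write $\bar c=\sqrt{1-c^2}$. Set
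$$
x_E=e_1,\qquad x_S=ce_1+\bar c\,e_2,\qquad w_0=-be_1,\qquad
w^\star=\delta_Ee_1+\frac{\delta_S-c\delta_E}{\bar c}\,e_2 .
$$
Thus $x_E\cdot w^\star=\delta_E$ and $x_S\cdot w^\star=\delta_S$.

A *menu* $\mathcal Q$ is a set of unit vectors. A predictable, possibly randomized policy chooses $x_t\in\mathcal Q$. It observes $Y_t\sim\mathrm{Ber}(\sigma(x_t\cdot w^\star))$ in the beneficial world. The harmful world has parameter $-w^\star$. Probabilities refer to the beneficial world unless stated otherwise.

Every label trains the fallback, whose estimate $\hat w_t$ minimizes
$$
F_t(w)=\frac\lambda2\|w-w_0\|^2+\sum_{s\le t}\big\{\log(1+e^{x_s\cdot w})-Y_s\,x_s\cdot w\big\}.
$$
Advice is actionable on $A_t=\{\hat w_{t,1}\le0\}$. It is certified from the first time that the log-likelihood ratio $\sum_{s\le t}(x_s\cdot w^\star)(2Y_s-1)$ reaches $\log(1/\alpha)$. By Ville's inequality, this certificate has level $\alpha$ under every policy.

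Let $P^\star_\alpha(\mathcal Q)$ be the supremum, over policies and bounded stopping times, of the probability of stopping with certified and actionable advice. It decreases as $\alpha\downarrow0$ to a limit $V(\mathcal Q)$.

We assume throughout the erosive condition
$$
C(c)=\lambda b-\lambda c\delta_S/\bar c^{\,2}<0 .
$$
Put $d=\lceil-2C(c)\rceil$ and $\rho=e^{-\delta_E}$. For $D=2$, Theorem 3 of the source states that $V(\{x_E,x_S\})=\rho^d$.

**Definition 1 (Ceiling with $k$ near-copies).** Let $V_k(\varepsilon)$ be the supremum of $V(\mathcal Q)$ over menus consisting of $x_E$ and at most $k$ *semantic* queries within distance $\varepsilon$ of $x_S$. Set $V_k=\lim_{\varepsilon\downarrow0}V_k(\varepsilon)$.

Since $V_k(\varepsilon)$ is nondecreasing in $\varepsilon$, a lower bound on $V_k$ applies to every $\varepsilon>0$. It also applies at every confidence level.

The following quantities set the scale:
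$$
\Delta^\star=\delta_E\Big(-e_1+\frac c{\bar c}\,e_2\Big),\qquad
I=2\lambda\,(w^\star+\Delta^\star-w_0)\cdot\Delta^\star=-2C(c)\,\delta_E. \tag{1}
$$
The displacement $\Delta^\star$ takes $w^\star$ to the actionability boundary without changing the logit of $x_S$. Note that $\rho^d\le e^{-I}<\rho^{d-1}$.

## 4 The planar ceiling is proportional to the number of queries

### 4.1 Matching bounds

**Theorem 1 (Planar law).** *Let $D=2$, $C(c)<0$, $k\ge2$, and $\chi=ke^{-I}$. Then*
$$
\boxed{\ \tfrac1{16}\min\{1,\chi\}\le V_k\le\min\{1,\chi\}.\ }
$$
*Moreover,*
$$
V_k\ge\chi\Big(1-\tfrac32(\chi/2)^{1/3}\Big)\quad\text{if }\chi<2,\qquad
V_k\ge2-\exp\frac{2\pi}{(\chi-6)^2}\quad\text{if }\chi>6. \tag{2}
$$
*Hence $V_k/\min\{1,\chi\}\to1$ as $\chi\to0$ or $\chi\to\infty$, uniformly in all model parameters.*

Thus order $\rho^{-d}$ near-copies are necessary and sufficient for constant success probability.

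The policy behind the lower bound never uses $E$. It associates a false hypothesis with each copy and queries next to the posterior mean of their indices. It then selects the most likely index and tries to raise its score to $I$ with a neighboring query. If this succeeds, it repeats the selected query until the advice is certified and actionable.

### 4.2 An interval of queries removes the ceiling

**Corollary 1 (No ceiling on an interval).** *Let $D=2$ and $C(c)<0$. Suppose $\mathcal Q$ contains $(c',\sqrt{1-c'^2})$ for every $c'$ in an open interval around $c$. Then $P^\star_\alpha(\mathcal Q)=1$ for every $\alpha\in(0,1)$.*

*Proof.* The menu contains the queries used in Appendix A for every $k$. Let $k\to\infty$ in (2). ∎

Suppose $-2C(c)$ is not an integer and the interval is short. Then each query in it, paired with $E$ alone, has exactly the same ceiling $\rho^d$. Together they have ceiling one. Theorem 2 of the source bounds the high-confidence value by the reachability $Q(B)$ of any admissible barrier $B$. Every such barrier for the interval therefore has $Q(B)=1$.

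The source's information-ordering example uses the channels $\delta_S(c)=c\delta_E+\bar c\,\delta_0$. These are the queries of our model with $w^\star=(\delta_E,\delta_0)$. In that example, a more informative channel can have a lower optimum. Corollary 1 shows that this reversal disappears when each channel can be adjusted adaptively within any open interval.

**Table 1:** The source's three examples, with $\sigma(\delta_E)=0.7$, $\sigma(\delta_0)=0.6$, $b=0.5$, and $\lambda=1$. The bounds on $V_{200}$ come from (2).

| $c$ | $d$ | One semantic query | $e^{-I}$ | $V_{200}$ | Any interval |
|---|---|---|---|---|---|
| 0.65 | 1 | 0.429 | 0.453 | $\ge0.999$ | 1 |
| 0.67 | 2 | 0.184 | 0.390 | $\ge0.998$ | 1 |
| 0.75 | 3 | 0.079 | 0.169 | $\ge0.991$ | 1 |

## 5 Each further dimension contributes a factor $k\sqrt d$ below saturation

**Theorem 2 (Law in dimension $D$).** *Let $D=\nu+1\ge2$, $C(c)<0$, and $k\ge2\nu$. Put $\chi=k^\nu e^{-I}$ and $H=1+I+2\lambda\|\Delta^\star\|^2$. There are positive constants $c_\nu,C_\nu$, depending only on $\nu$, such that*
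$$
c_\nu\min\{1,\chi\}\Big(1+\log_+\frac1\chi\Big)^{(\nu-1)/2}\le V_k\le C_\nu\,\chi\,H^{(\nu-1)/2}. \tag{3}
$$
*For fixed $D$, $V_k\to1$ as $\chi\to\infty$.*

*In particular, fix $D,c,b,\delta_E,\delta_S$ and $\gamma\in(0,1)$. As $\lambda\to\infty$, uniformly over $2\nu\le k\le\rho^{-\gamma d/\nu}$,*
$$
\boxed{\ V_k=\Theta\big(k^{D-1}\,d^{(D-2)/2}\,\rho^d\big).\ } \tag{4}
$$

Equation (4) follows from (3), because $H$ and $\log(1/\chi)$ both have order $d$ in the stated range.

The factor $k^{D-1}$ counts hyperplanes spanned by queries. The power of $d$ has a different origin. By mixing adjacent queries, a policy can use about $\sqrt d$ distinguishable positions between them. High-confidence certification forces some query to be repeated without bound, which removes this freedom in one direction. It remains available in the other $D-2$ directions.

## 6 Discussion

A preservation ceiling depends on the whole menu and cannot be checked one semantic query at a time. Near-copies that are interchangeable for certification can raise it from an arbitrarily small number to one. Their effect is nevertheless limited: in fixed dimension, constant success needs exponentially many of them in the depth $d$.

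The results have four restrictions.

- The policy uses $w^\star$ exactly, as the source's objective permits. We make no claim for an uncertain beneficial world.
- The construction's horizon grows as the copies approach each other.
- The upper bounds take $\varepsilon\downarrow0$ with $k$ and $\lambda$ fixed.
- For $D\ge3$, outside the range of (4), the bounds can differ by a factor of order up to $d^{(D-2)/2}$. We do not close this gap near saturation.

## A Proofs of the lower bounds

Write $\xi_s=Y_s-\sigma(x_s\cdot w^\star)$. In this appendix, asymptotic notation refers to a mesh $\beta\downarrow0$, with everything else fixed. Terms $O(\cdot)$ and $o(\cdot)$ are uniform over paths. Terms $O_P(\cdot)$ and $o_P(\cdot)$ are bounds in probability.

### A.1 The menu

Fix $\varepsilon>0$ and let $m=\lfloor k/\nu\rfloor\ge2$. The hyperplane $(\Delta^\star)^\perp$ contains $x_S$. Choose a basis of it consisting of unit vectors $y_1,\dots,y_\nu$ within $\varepsilon/2$ of $x_S$, with $y_i\cdot w^\star>0$. For $\nu=1$, take $y_1=x_S$. Since $e_1\cdot\Delta^\star\ne0$, the vectors $e_1,y_1,\dots,y_\nu$ form a basis of $\mathbb R^D$.

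Cluster $i$ consists of the unit vectors
$$
x_{i,l}=r_{i,l}\,(y_i+l\beta e_1),\qquad l=1,\dots,m,
$$
where $r_{i,l}=1+O(\beta)$ is the normalizing factor. For small $\beta$, they lie within $\varepsilon$ of $x_S$.

For $a\in[1,m]^\nu$, define $\Delta_a$ by $e_1\cdot\Delta_a=-\delta_E$ and $y_i\cdot\Delta_a=a_i\beta\delta_E$. With $\kappa=2\delta_E\beta$,
$$
\Delta_a=\Delta^\star+O(\beta),\qquad 2\,x_{i,l}\cdot\Delta_a=r_{i,l}\,\kappa\,(a_i-l). \tag{5}
$$

### A.2 Search within one cluster

Fix a cluster and drop its index. Put $v=\sigma'(y\cdot w^\star)$ and $\theta_l=x_l\cdot w^\star$. For real $a\in[1,m]$, let hypothesis $a$ assign logit $\theta_l+\kappa(a-l)$ to query $l$. Let $L_t(a)$ be its likelihood ratio against the beneficial world.

Given a prior $\mu$ on $[1,m]$, let $M_t=\int L_t\,d\mu$, and let $\hat a_t$ be the posterior mean. The search draws $l_{t+1}\in\{\lfloor\hat a_t\rfloor,\lceil\hat a_t\rceil\}$ with conditional mean $\hat a_t$. It runs for $n=\lceil T/(v\kappa^2)\rceil$ rounds, where $T>0$ is a parameter. Write $L=L_n$, $M=M_n$, and $\bar l=n^{-1}\sum_{s\le n}l_s$.

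**Lemma 1 (Search).**

*(a) For every prior, $\mathbb EM=1$ and $\mathbb EM^2\le e^{T/4}+o(1)$.*

*(b) If $\mu$ is uniform on $\{1,\dots,m\}$, then $W=\max_lL(l)/m$ satisfies*
$$
\frac{(1-o(1))\,M}{3+\sqrt{2\pi/T}}\le W\le M,\qquad \mathbb EW\ge1-e^{-T/8}-o(1).
$$

*(c) If $\mu$ is uniform on $[1,m]$, there is a random variable $0\le U\le M$ with*
$$
L(\bar l)\ge(1-o(1))(m-1)\sqrt{T/(2\pi)}\;U,\qquad \mathbb EU\ge e^{-1/2}-o(1).
$$

*Proof.* (a) The process $M_t$ is the likelihood ratio of the mixture law $\mathbb Q$, so it has mean one. Given the past and $l_{t+1}=l$, the label probability under $\mathbb Q$ is
$$
q=\sigma(\theta_l)+v\kappa(\hat a_t-l)+O(\beta^2). \tag{6}
$$
The beneficial-world conditional second moment of $M_{t+1}/M_t$ is therefore
$$
1+\frac{(q-\sigma(\theta_l))^2}{\sigma'(\theta_l)}=1+v\kappa^2(\hat a_t-l)^2+O(\beta^3).
$$
The rounding has variance at most $1/4$. Averaging over $l$ and iterating $n$ times proves (a).

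For the other parts, put $S=\kappa\sum_{s\le n}\xi_s$. Taylor expansion gives, uniformly in $a$,
$$
\begin{aligned}
\log L(a)&=\kappa\sum_s(a-l_s)\xi_s-\frac{v\kappa^2}2\sum_s(a-l_s)^2+O(\beta)\\
&=\log L(\bar l)+(a-\bar l)S-\frac T2(a-\bar l)^2+O(\beta).
\end{aligned} \tag{7}
$$

(b) Clearly $W\le M$. The quadratic in (7) has second difference $-T$. At distance $j\ge1$ from its maximizer on $\{1,\dots,m\}$, it is lower by at least $Tj(j-1)/2$. The pathwise bound follows from
$$
1+2\sum_{j\ge1}e^{-T(j-1)^2/2}\le3+\sqrt{2\pi/T}.
$$
The function $\log L$ is concave, so $L(1),\dots,L(m)$ is unimodal. Hence
$$
m(M-W)=\sum_{l<m}\min\{L(l),L(l+1)\}\le\sum_{l<m}\sqrt{L(l)L(l+1)}.
$$
At every query, adjacent hypotheses have logits that differ by $\kappa$. Their one-step Hellinger affinity is $1-v\kappa^2/8+O(\beta^3)$. Each square root thus has expectation at most $e^{-T/8}+o(1)$, which proves (b).

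(c) Let $U=Me^{-S^2/(2T)}$. Integrating (7) and extending the Gaussian integral to the real line gives
$$
(m-1)M\le(1+o(1))\,L(\bar l)\sqrt{2\pi/T}\;e^{S^2/(2T)}.
$$
This is the pathwise bound. The rounding is unbiased, so (6) shows that under $\mathbb Q$ each $\xi_{t+1}$ has mean $O(\beta^2)$ given the past. Its conditional second moment is $v+O(\beta)$. Thus $S$ is the sum of an $O(\beta)$ drift and a $\mathbb Q$-martingale of variance at most $T+o(1)$. Jensen's inequality gives
$$
\mathbb EU=\mathbb E_{\mathbb Q}\,e^{-S^2/(2T)}\ge e^{-1/2}-o(1).\qquad∎
$$

### A.3 From likelihood ratios to actionability

Choose a set $P\subseteq\{1,\dots,\nu\}$ of *pinned* clusters, with $1\in P$. Run the searches one after another, independently.

- For $i\in P$, use the discrete prior, and let $a_i$ maximize $L_i$ on $\{1,\dots,m\}$.
- For $i\notin P$, use the continuous prior, and let $a_i=\bar l_i$.

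**Lemma 2 (Conversion).** *For this menu, uniformly in $\alpha\in(0,1)$,*
$$
P^\star_\alpha\ge\mathbb E\min\Big\{1,\;e^{-I}\prod_iL_i(a_i)\Big\}-o(1).
$$

*Proof.* Let $t_0$ be the time at which the searches end, and put $u_a=w^\star+\Delta_a$. On the boundary $\{w_1=0\}$, the numbers $y_i\cdot w$ are linear coordinates. The logits of cluster $i$ depend only on the $i$th of them. Let $\bar u$ minimize $F_{t_0}$ over
$$
\mathcal A=\{w:\ w_1=0,\ \ y_i\cdot w=y_i\cdot u_a\text{ for }i\in P\}.
$$
If every cluster is pinned, then $\bar u=u_a$. Otherwise, the gradient of $F_{t_0}$ along $\mathcal A$ at $u_a$ is $O_P(\beta^{-1})$. Indeed, apart from the bounded ridge term, it sums $O(\beta^{-2})$ bounded martingale differences and as many terms of size $O(\beta)$. The Hessian along $\mathcal A$ is at least a constant times $\beta^{-2}$ on the unit ball around $u_a$. Convexity gives $\|\bar u-u_a\|=O_P(\beta)$.

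**The score after the search.** Put $z_s=x_s\cdot\Delta_a$. For $t\ge t_0$, define
$$
Z_t=-2\nabla F_t(\bar u)\cdot\Delta_a
=\sum_{s\le t}2z_s\{Y_s-\sigma(x_s\cdot\bar u)\}-2\lambda(\bar u-w_0)\cdot\Delta_a .
$$
By (1), the subtracted term is $I+o_P(1)$.

We next replace $\bar u$ by $u_a$ in the sum up to $t_0$. This changes nothing in a pinned cluster. In an unpinned cluster $i$, uniformly in $s$,
$$
\sigma(x_s\cdot\bar u)-\sigma(x_s\cdot u_a)=v_i\,y_i\cdot(\bar u-u_a)+O_P(\beta^2).
$$
Within this cluster, $\sum_s|z_s|=O(\beta^{-1})$. Since $a_i=\bar l_i$, equation (5) also gives
$$
\sum_sz_s=\frac\kappa2\sum_s(r_{i,l_s}-1)(a_i-l_s)=O(1).
$$
The replacement therefore costs $O_P(\beta)$.

After the replacement, a summand from cluster $i$ equals
$$
r_{i,l_s}\kappa(a_i-l_s)\xi_s-\tfrac12v_i\kappa^2(a_i-l_s)^2+O(\beta^3).
$$
Removing the factors $r_{i,l_s}$ changes the sum by an affine function of $a_i$. Its coefficients are martingale sums of variance $O(\beta^2)$. Comparison with (7) yields
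$$
Z_{t_0}=\sum_i\log L_i(a_i)-I+o_P(1). \tag{8}
$$

**Raising the score.** If $Z_{t_0}\le0$, repeat a query $x=x_{1,l}$ with $|l-a_1|=1$ until $Z_t>0$. Put $\theta=x\cdot w^\star$ and $z=x\cdot\Delta_a$, so that $0<|z|=O(\beta)$. Since cluster 1 is pinned, $x\cdot\bar u=\theta+z$. The increments of $Z_t$ are conditionally i.i.d. copies of $X=2z\{Y-\sigma(\theta+z)\}$. They have negative mean and satisfy $|X|\le2|z|$. Uniformly for $\eta\in[0,2]$,
$$
\log\mathbb Ee^{\eta X}=2\sigma'(\theta)z^2\eta(\eta-1)+O(|z|^3).
$$
Hence $\mathbb Ee^{\eta X}=1$ for some $\eta=1+O(\beta)$.

The stopped martingale $e^{\eta Z_t}$ is bounded by $e^{2\eta|z|}$, and it tends to zero when there is no crossing. The conditional crossing probability is therefore at least $e^{\eta(Z_{t_0}-2|z|)}$. Including the case $Z_{t_0}>0$, a time $t_1$ with $Z_{t_1}>0$ is reached with conditional probability at least $\min\{1,e^{Z_{t_0}}\}-o(1)$. The point $\bar u$ still minimizes $F_{t_1}$ on $\mathcal A$, because the new loss terms are constant there.

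**Certifying.** After $t_1$, cycle through the queries $x_{i,a_i}$ with $i\in P$. The certificate has positive drift and crosses almost surely. Let $u_t$ minimize $F_t$ on $\{w_1=0\}$. We claim that $u_t\to\bar u$ almost surely.

To see this, minimize first over the unpinned coordinates. What remains is a fixed finite convex function of the pinned coordinates, plus the loss of the new labels. After division by $t$, it converges pointwise to a strictly convex function. This limit is minimized where the repeated queries have their true logits. These are the pinned coordinates of $u_a$, since $x_{i,a_i}\cdot\Delta_a=0$. Convexity gives convergence of the minimizers. By strong convexity of $F_{t_1}$, the optimal unpinned coordinates depend continuously on the pinned ones. This proves the claim.

The repeated queries are orthogonal to $\Delta_a$, so
$$
-2\nabla F_t(u_t)\cdot\Delta_a=-2\nabla F_{t_1}(u_t)\cdot\Delta_a\longrightarrow Z_{t_1}>0 .
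$$
The gradient $\nabla F_t(u_t)$ is a multiple of $e_1$, so the left side equals $2\delta_E\,\partial_1F_t(u_t)$. The objective profiled over the nuisance coordinates thus eventually has positive derivative at $w_1=0$. Hence $\hat w_{t,1}<0$ for all large $t$.

Stop at the first certified and actionable time, truncated at a horizon tending to infinity. The function $Z\mapsto\min\{1,e^Z\}$ is bounded and Lipschitz, so (8) completes the proof. ∎

### A.4 Completing the lower bounds

Let $\chi_0=m^\nu e^{-I}$. Then $(2\nu)^{-\nu}\chi\le\chi_0\le\chi$, and $\chi_0=\chi$ when $\nu=1$. In each case below, we apply Lemmas 1 and 2, use independence of the clusters, and send $\beta\downarrow0$.

**Small and moderate $\chi_0$.** Pin every cluster. The product in Lemma 2, including $e^{-I}$, is $\chi_0\prod_iW_i$. Since $\min\{1,y\}\ge y-y^2/4$,
$$
V_k\ge f(\chi_0),\qquad\text{where}\quad f(y)=y(1-e^{-T/8})^\nu-\tfrac14y^2e^{\nu T/4}.
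$$
For $\nu=1$, choosing $e^{-T/8}=(\chi/2)^{1/3}$ gives the first bound in (2).

For $y,y'\ge0$, we have $\min\{1,yy'\}\ge\min\{1,y\}\min\{1,y'\}$. Thus, for every $\chi_1>0$,
$$
V_k\ge\min\{1,\chi_0/\chi_1\}\,f(\chi_1). \tag{9}
$$
For $\nu=1$, the choices $\chi_1=1/4$ and $e^{-T/8}=1/2$ give $f(\chi_1)=1/16$. For general $\nu$, taking $T=8$ and a small $\chi_1$ gives $V_k\ge c_\nu\min\{1,\chi_0\}$.

**Large $\chi_0$.** Pin every cluster, and put $M=\prod_iM_i$. Then $\mathbb EM=1$ and $\mathbb EM^2\le e^{\nu T/4}+o(1)$. Since $\min\{1,2M\}\ge1-(M-1)^2$, Lemma 1(b) gives
$$
V_k\ge2-e^{\nu T/4}\qquad\text{whenever}\quad\chi_0\ge2\big(3+\sqrt{2\pi/T}\big)^\nu .
$$
Hence $V_k\to1$ as $\chi\to\infty$. For $\nu=1$, choosing $T=8\pi/(\chi-6)^2$ gives the second bound in (2).

**The logarithmic factor.** Let $\chi_0<1$ and pin only cluster 1. Put
$$
T=\frac1\nu\log\frac1{\chi_0},\qquad y=e^{-I}m\Big((m-1)\sqrt{T/(2\pi)}\Big)^{\nu-1}.
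$$
The product in Lemma 2 is at least $(1-o(1))\,y\,W_1\prod_{i\ge2}U_i$. Therefore
$$
V_k\ge y\Big\{(1-e^{-T/8})e^{-(\nu-1)/2}-\tfrac14ye^{\nu T/4}\Big\}.
$$
Up to constants depending on $\nu$, the number $y$ equals $\chi_0T^{(\nu-1)/2}$. Also $ye^{\nu T/4}\le\chi_0^{3/4}T^{(\nu-1)/2}$, which tends to zero with $\chi_0$. This proves the lower bound in (3) when $\chi_0$ is below a constant depending on $\nu$. Equation (9) covers all larger $\chi_0$. ∎

## B Proofs of the upper bounds

Certification takes at least $\log(1/\alpha)/\|w^\star\|$ rounds. Hence
$$
V(\mathcal Q)\le\lim_{n\to\infty}\sup_\pi\mathbb P^\pi(\exists t\ge n:\ A_t). \tag{10}
$$
We show that late actionability forces one of a small number of martingales to cross a boundary.

### B.1 The most frequent query is fitted accurately

**Lemma 3.** *Fix a finite menu and $\zeta>0$. Let $x_t^\circ$ be a most frequent query up to time $t$. With probability tending to one as $n\to\infty$, uniformly over policies, the following holds for all $t\ge n$: every $u$ with $F_t(u)\le F_t(w^\star)$ satisfies $|x_t^\circ\cdot(u-w^\star)|\le\zeta$.*

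*Proof.* Draw in advance an i.i.d. label stream for each query $x$, with mean $p_x=\sigma(x\cdot w^\star)$. Let $\hat p_x(j)$ be the average of its first $j$ labels, and let $n_x$ be its count at time $t$. Write $\mathrm{kl}$ for Bernoulli relative entropy. The inequality $F_t(u)\le F_t(w^\star)$ implies
$$
\sum_xn_x\,\mathrm{kl}\big(\hat p_x(n_x),\sigma(x\cdot u)\big)\le\frac\lambda2\|w^\star-w_0\|^2+\sum_x\max_{j\le t}j\,\mathrm{kl}\big(\hat p_x(j),p_x\big).
$$
The right side does not depend on the policy, and it is $o(t)$ almost surely by the strong law. For $x=x_t^\circ$ we have $n_x\ge t/|\mathcal Q|$. Pinsker's inequality and the strong law give $\sigma(x\cdot u)-p_x\to0$, at a rate that depends only on the streams. ∎

### B.2 Rounding a weighted least-squares solution

**Lemma 4 (Rounding).** *Fix at most $k$ semantic queries, an affine hyperplane $\mathcal H$ on which one coordinate is a nonzero constant, and an integer $N>2\nu(\nu+1)$. There is a set $G\subset\mathcal H$ with the following properties.*

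*(a) $|G|\le C_\nu k^\nu N^\nu$.*

*(b) If no semantic query is normal to $\mathcal H$, at most $C_\nu k^\nu N^{\nu-1}$ points of $G$ are orthogonal to some semantic query. For $\nu=1$, there are at most $k$ such points.*

*(c) Let $B(g,g')=\sum_z\omega_z(z\cdot g)(z\cdot g')$, where $z$ ranges over the semantic queries and the coordinate vectors. Suppose all weights are nonnegative and those of the coordinate vectors are positive. Let $g^\circ$ minimize $B(g,g)$ on $\mathcal H$. Then some $G$-valued random point $g$ satisfies*
$$
\mathbb Eg=g^\circ,\qquad \mathbb EB(g,g)\le(1+2\nu/N^2)\,B(g^\circ,g^\circ).
$$

*The set $G$ does not depend on the weights.*

*Proof.* The equations $z\cdot g=0$ define at most $k+D$ hyperplanes in $\mathcal H$. By Cramer's rule and the Cauchy–Binet formula, $g^\circ$ is a convex combination of vertices of this arrangement (Ben-Tal & Teboulle, 1990). Fix a $\nu$-dimensional simplex $\Sigma\subset\mathcal H$ containing all these vertices.

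We can cover $\Sigma$ by at most $C_\nu k^\nu$ full-dimensional simplices, on each of which no function $z\cdot g$ takes both a positive and a negative value. In general position, use the barycentric subdivision of the cells within $\Sigma$. Its simplices correspond to flags of faces. There are at most $\binom{k+2D}{\nu}$ vertices, and each starts at most $2^\nu\nu!$ flags. Otherwise, perturb the hyperplanes and pass to a convergent subsequence of subdivisions. Degenerate limit simplices can be discarded, since they are nowhere dense and the remaining union is closed.

For each simplex, and each choice of a distinguished vertex $q_0$ among its vertices $q_0,\dots,q_\nu$, put into $G$ all points
$$
q_0+\sum_{r=1}^\nu(j_r/N)^2(q_r-q_0),\qquad j_r\in\{0,\dots,N\},\quad\sum_r(j_r/N)^2<1 .
$$
This gives (a). A point with every $j_r>0$ is interior to its simplex, so it lies on no hyperplane of the arrangement. This gives the first count in (b). For $\nu=1$, each hyperplane is a single point, which gives the second.

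For (c), write $g^\circ=\sum_r\mu_rq_r$ in a simplex containing it, with $\mu_0$ the largest weight. Put $J=B(g^\circ,g^\circ)$. Optimality gives $B(g^\circ,q_r)=J$. The sign condition gives $B(q_r,q_{r'})\ge0$ for all $r,r'$. Hence $\mu_rB(q_r,q_r)\le J$, and
$$
\mu_rB(q_r-q_0,q_r-q_0)\le\mu_rB(q_r,q_r)+\mu_0B(q_0,q_0)\le2J. \tag{11}
$$
Round $\mu_1,\dots,\mu_\nu$ independently and without bias to adjacent numbers of the form $(j/N)^2$. Each moves by at most $2/N$. Their sum is at most $\nu/(\nu+1)+2\nu/N<1$, so the resulting point $g$ lies in $G$.

For $y=N^2\mu_r\in[j^2,(j+1)^2]$,
$$
(y-j^2)\big((j+1)^2-y\big)=y-\big(y-j(j+1)\big)^2\le y .
$$
The $r$th rounded weight therefore has variance at most $\mu_r/N^2$. Independence and (11) give $\mathbb EB(g,g)\le J+2\nu J/N^2$. ∎

### B.3 Actionability forces a martingale crossing

Fix a menu as in Definition 1, with $\varepsilon<\min\{\delta_E,\bar c\}$. Fix $N>2\nu(\nu+1)$ and put $\eta=(1+2\nu/N^2)^{-1}$. Let
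$$
R>\max\{1,\ \delta_E,\ 2\|w^\star-w_0\|/\eta\},\qquad K=[-\delta_E,R]\times[-R,R]^\nu .
$$
Apply Lemma 4 to the affine hull of each of the $2D$ facets of $K$. Call the facet with first coordinate $-\delta_E$ the *main* facet.

Suppose $A_t$ holds. Consider the minimizer of $F_t(w)+\frac\omega2\|w-w^\star\|^2$ for $\omega\ge0$. It is continuous in $\omega$, equals $\hat w_t$ at zero, and tends to $w^\star$ at infinity. So for some $\omega$ it equals $w^\star+\Delta$ with $\Delta\in\partial K$. This point satisfies $F_t(w^\star+\Delta)\le F_t(w^\star)$.

Define the secant slopes
$$
h_s=\int_0^1\sigma'(x_s\cdot w^\star+y\,x_s\cdot\Delta)\,dy\ \ge\ \frac{c_0}R,\qquad c_0=\frac{\sigma'(\|w^\star\|+1)}{\sqrt D}.
$$
Put $\Xi_t=\sum_{s\le t}x_s\xi_s$ and
$$
B(g,g')=\sum_{s\le t}h_s(x_s\cdot g)(x_s\cdot g')+(\lambda+\omega)\,g\cdot g' .
$$
Stationarity says that, for every vector $g$,
$$
\{\Xi_t-\lambda(w^\star-w_0)\}\cdot g=B(\Delta,g).
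$$
Let $g^\circ$ minimize $B(g,g)$ on the affine hull of a facet containing $\Delta$. Then $B(\Delta,g^\circ)=B(g^\circ,g^\circ)$. For the random point $g$ of Lemma 4(c), the quantity $\{\Xi_t-\lambda(w^\star-w_0)\}\cdot g-\eta B(g,g)$ thus has nonnegative mean. Dropping $\omega$, we find a point $g$ in that facet's set $G$ with
$$
\Xi_t\cdot g\ \ge\ \eta\sum_{s\le t}h_s(x_s\cdot g)^2+\lambda\big\{\eta\|g\|^2+(w^\star-w_0)\cdot g\big\}. \tag{12}
$$
The sets $G$ are deterministic. The slopes $h_s$ need not be predictable, and we use only deterministic lower bounds on them.

### B.4 Completing the upper bounds

For fixed $g$ and $a,y>0$, Hoeffding's lemma and Ville's inequality give, under every policy,
$$
\mathbb P\Big(\exists t:\ \Xi_t\cdot g\ge a\sum_{s\le t}(x_s\cdot g)^2+y\Big)\le e^{-8ay}. \tag{13}
$$
Work on the event of Lemma 3 with $\zeta=\varepsilon$, and let $t\ge n$. There are three cases for the point $g$ in (12).

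**Case 1: $\|g\|\ge R$.** This includes every point from a facet other than the main one. The last term of (12) is at least $\lambda\eta R^2/2$. By (13), all such points together contribute at most
$$
2D\,C_\nu k^\nu N^\nu\exp(-4\eta^2c_0\lambda R). \tag{14}
$$

In the other two cases $\|g\|<R$, so $\Delta$ lies on the main facet. Then $|x_E\cdot\Delta|=\delta_E>\varepsilon$. By Lemma 3, the most frequent query $x_t^\circ$ is semantic and satisfies $|x_t^\circ\cdot\Delta|\le\varepsilon$.

**Case 2: $\|g\|<R$, and $g$ is orthogonal to no semantic query.** There are finitely many such points. So $|x_t^\circ\cdot g|\ge\zeta_0$ for some $\zeta_0>0$ that does not depend on $t$ or on the policy. Splitting the sum in (12) into two halves gives
$$
\Xi_t\cdot g\ge\frac{\eta c_0}{2R}\sum_{s\le t}(x_s\cdot g)^2+\frac{\eta c_0\zeta_0^2\,n}{2R(k+1)}-\lambda R\|w^\star-w_0\|.
$$
By (13), the total probability of this case tends to zero as $n\to\infty$.

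**Case 3: $\|g\|<R$, and $g$ is orthogonal to some semantic query.** Here $o(1)$ refers to $\varepsilon\downarrow0$ with $R$ fixed, and it is uniform over menus. Every semantic query $x$ satisfies
$$
|x\cdot g|\le2\varepsilon R,\qquad |x\cdot\Delta|\le\varepsilon+2\varepsilon\sqrt DR,\qquad |x\cdot w^\star-\delta_S|\le\varepsilon\|w^\star\|.
$$
Let $v=\sigma'(\delta_S)$. On semantic rounds, $h_s\ge\underline h$ for a deterministic $\underline h=v-o(1)$. On those rounds, for $0\le y\le2$,
$$
\log\mathbb E\big[e^{y(x_s\cdot g)\xi_s}\mid\text{past},x_s\big]\le\tfrac12y^2(v+o(1))(x_s\cdot g)^2 .
$$
On $E$ rounds, $h_s$ equals $h_E=(\sigma(\delta_E)-\frac12)/\delta_E$. We use the inequality of Kearns & Saul (1998), proved in full by Berend & Kontorovich (2013). For $Y\sim\mathrm{Ber}(p)$ with $p\in(0,1)\setminus\{1/2\}$ and all real $y$, it states that
$$
\log\mathbb Ee^{y(Y-p)}\le\frac{(2p-1)\,y^2}{4\log(p/(1-p))}.
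$$
At $p=\sigma(\delta_E)$, the right side is $h_Ey^2/2$.

Let $\underline h_s$ be $\underline h$ on semantic rounds and $h_E$ on $E$ rounds. Fix $0<\eta'<\eta$. For small $\varepsilon$, the two moment bounds show that
$$
\exp\Big(2\eta'\Big\{\Xi_t\cdot g-\eta\sum_{s\le t}\underline h_s(x_s\cdot g)^2\Big\}\Big)
$$
is a supermartingale under every policy.

We have $g_1=-\delta_E$ and $|x_S\cdot g|\le\varepsilon R$. So the first two coordinates of $g$ are within $o(1)$ of those of $\Delta^\star$. The remaining coordinates of $w^\star-w_0$ vanish. By (1),
$$
2\lambda\big\{\eta\|g\|^2+(w^\star-w_0)\cdot g\big\}\ge I-2(1-\eta)\lambda\|\Delta^\star\|^2-o(1).
$$
Ville's inequality bounds the contribution of each point in Case 3 by
$$
\exp\big(-\eta'\{I-2(1-\eta)\lambda\|\Delta^\star\|^2\}+o(1)\big). \tag{15}
$$

**Taking limits.** Let $\Gamma$ be the count in Lemma 4(b). In (10), send $n\to\infty$ for a fixed menu. This removes Case 2 and the exceptional event of Lemma 3. The bounds (14) and (15) are uniform over menus. Take the supremum over menus, then send $\varepsilon\downarrow0$, $\eta'\uparrow\eta$, and $R\to\infty$, in that order. Since $1-\eta\le2\nu/N^2$,
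$$
V_k\le\Gamma\exp\big(-I+(1-\eta)(I+2\lambda\|\Delta^\star\|^2)\big)\le\Gamma\exp\big(-I+2\nu H/N^2\big).
$$
For $\nu=1$, we have $\Gamma\le k$ for every $N$. Sending $N\to\infty$ gives $V_k\le ke^{-I}$, which completes Theorem 1.

For general $\nu$, take $N=\lceil\sqrt H\rceil+2\nu(\nu+1)$ and use $\Gamma\le C_\nu k^\nu N^{\nu-1}$. After enlarging $C_\nu$, this gives the upper bound in (3) and completes Theorem 2. ∎
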